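# Hardness of robust differentially private mean estimation with unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that robustness, differential privacy and computational tractability are incompatible in mean estimation with unknown covariance, although any two of them are compatible. In our model every clean observation is Gaussian, with a common mean and its own covariance matrix, and error is measured in the Mahalanobis norm. Suppose that a vanishing fraction of the data are outliers. Under standard cryptographic assumptions, no polynomial-time private estimator improves by more than a factor $d^{o(1)}$ on the estimator that ignores the data. This holds at every polynomial sample size. Without privacy, the best polynomial-time error is $d^{1/2-o(1)}$, while the Tukey median has dimension-free error. Even without outliers, it is hard to find a point of constant halfspace depth, or to attain sub-Gaussian deviations in the Mahalanobis norm.

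## 1 Introduction

Ramsay (2026) introduced the balloon mean, a fast private estimator that clips the data to adaptively chosen Mahalanobis balls. When a fraction $\eta$ of a $d$-dimensional sample is corrupted, its Mahalanobis error is of order $\sqrt{d\eta}$, plus terms that vanish as the sample grows. That analysis assumes a known covariance and an elliptical population. The paper lists both assumptions, and the factor $\sqrt d$, as limitations, and notes the difficulty of combining robustness, privacy and efficiency.

One might expect all three limitations to be removable. A private Tukey median needs neither the covariance nor ellipticity, and has error $O(\eta)$ on a broad class of symmetric populations. Its drawback is its running time, and efficient substitutes have been found for many other intractable robust estimators.

We prove that this one has no efficient substitute. Once both assumptions are dropped, the factor $\sqrt d$ is necessary, up to $d^{o(1)}$, for every polynomial-time estimator. A polynomial-time private estimator cannot even keep the rate $\sqrt{d\eta}$: its error is essentially as large as the prior uncertainty about the mean.

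The idea is as follows. One coordinate of each observation is a noisy measurement of a number $b$. The other coordinates hold an encryption of the noise, written so that decryption is a linear function on most observations. The clean data then lie near a secret hyperplane, and an accurate estimate must lie near it too. Such an estimate either reveals $b$, which breaks the encryption, or is large in the other coordinates. In the second case we show that it is far from the mean. With suitably signed data, it also contains the digital signature of one participant, which breaks privacy.

### 1.1 Related work

With known covariance, Hopkins, Kamath and Majid (2022) obtain error $O(\sqrt\eta)$ privately and in polynomial time. With unknown covariance, efficient private estimators were given by Kamath et al. (2019), Brown et al. (2023) and Duchi et al. (2023). Efficient estimators that are also robust are known for Gaussian data (Hopkins et al., 2023; Anderson et al., 2025) and under certifiable moment bounds (Kothari et al., 2022; Diakonikolas et al., 2024a). Novikov et al. (2023) give efficient robust estimators, in Euclidean norm, for elliptical and symmetric product distributions. The Tukey median is analyzed by Chen et al. (2018) and Zhu et al. (2020), and private versions by Liu et al. (2021) and Ramsay et al. (2025).

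The closest lower bound is that of Diakonikolas et al. (2024b). They show that low-degree tests need about $\eta^2d^2$ samples for robust Gaussian mean estimation with unknown covariance. That gap closes at a polynomial sample size, as does the gap for private sparse estimation of Georgiev and Hopkins (2022). Under the small-set expansion hypothesis, Hardt and Moitra (2013) prove hardness of robust subspace recovery, and Hopkins and Li (2019) give barriers to improving the dependence on $\eta$ in Euclidean norm. Bernholt (2006) shows that several particular robust estimators are NP-hard to compute. To our knowledge, no earlier result separates efficient from inefficient robust mean estimation by a power of $d$ at all polynomial sample sizes.

Our proofs borrow three ideas.

- Deriving hardness from simple decryption functions goes back to Kearns and Valiant (1994).
- Replacing a modular sum by a low-degree polynomial on typical inputs is used by Daniely (2016) and Alman and Williams (2017). Related reductions from lattice problems appear in Diakonikolas et al. (2022) and Tiegel (2023).
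- Dwork et al. (2009) and Ullman and Vadhan (2011) use signatures to rule out efficient private synthetic data.

In the last setting the algorithm is required to output records. Here it outputs an arbitrary vector, and the main new step is to show that robustness forces this vector to contain a record.

### 1.2 Contributions

We prove three lower bounds.

- A polynomial-time private estimator cannot substantially improve on the trivial estimator under contamination (Theorem 6).
- Without privacy, we determine the best polynomial-time error up to a factor $d^{o(1)}$ (Theorem 7).
- Without contamination, no polynomial-time estimator matches the Tukey median in depth or in deviation probability (Theorem 8).

## 2 Background

### 2.1 Problem

Write $|x|$ for the Euclidean norm, $|x|_\Sigma=|\Sigma^{-1/2}x|$, and $\mathbf e_j$ for a standard basis vector. The symbol $\lesssim$ hides a universal constant. The halfspace depth of a point $z$ is
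$$\mathrm{HD}(z,P)=\inf_{v\ne0}P(\langle v,X-z\rangle\ge0).$$
A Tukey median is a point of greatest depth under the empirical distribution.

**Condition 1.** The population $P$ is the law of $\mu+S^{1/2}G$, where $G\sim\mathcal N_d(0,I)$ and $S$ is an independent random matrix. Moreover,
$$S\succeq I,\qquad \Sigma:=\mathbb ES\preceq\kappa I,\qquad |\mu|\le\sqrt\kappa .$$

Denote this class by $\mathcal G_d(\kappa)$. Each member is centrally symmetric, with mean $\mu$ and covariance $\Sigma$. It is elliptical when $S$ is a random multiple of a fixed matrix. The number $\kappa$ represents crude prior knowledge, and a useful estimator should depend on it only logarithmically. The *trivial estimator* $\hat\mu=0$ has $|\hat\mu-\mu|_\Sigma\le\sqrt\kappa$.

A sample is *$\eta$-corrupted* if an adversary has inspected it and replaced at most $\eta n$ of its points. Our upper bounds hold in this model. Our lower bounds need only independent draws from an *$\eta$-contamination* of $P$, that is, a distribution $Q\ge(1-\eta)P$. Such draws can be coupled to be a $2\eta$-corrupted sample from $P$, except with probability $e^{-\eta n/3}$.

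An estimator is *tractable* if it uses $d\le n\le d^{O(1)}$ observations and is computed by randomized circuits of size $d^{O(1)}$, which read polynomially many digits of each coordinate. This covers all polynomial-time algorithms. The estimator may know $\eta$ and $\kappa$.

### 2.2 Differential privacy

**Definition 2.** An estimator is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if, for all $\alpha>1$, its output laws on any two datasets differing in one point have $\alpha$-Rényi divergence at most $\alpha\rho$.

We use three facts from Bun and Steinke (2016). Pure $\epsilon_0$-differential privacy implies $(\epsilon_0^2/2)$-zCDP. A statistic of Euclidean sensitivity $\sigma$ becomes $\rho$-zCDP after adding $\mathcal N(0,\sigma^2I/(2\rho))$ noise. Finally, under $\rho$-zCDP, for adjacent datasets $\mathbf x,\mathbf x'$, any event $F$ and any $\delta\in(0,1)$,
$$\Pr(\hat\mu(\mathbf x)\in F)\le e^{\rho+2\sqrt{\rho\log(1/\delta)}}\Pr(\hat\mu(\mathbf x')\in F)+\delta. \tag{1}$$

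### 2.3 Computational assumptions

Let $|e|_q$ be the distance from $e$ to $q\mathbb Z$.

**Condition 3.**

(a) There are $\beta\in(1/2,1)$, moduli $2\le q\le N^{O(1)}$, and efficiently samplable laws $\chi$ on $\mathbb Z_q$ with $\Pr_{e\sim\chi}(|e|_q<q/8)\ge2/3$, such that the following holds. For a uniform secret $s\in\mathbb Z_q^N$, circuits of size $\exp(N^\beta)$ have advantage $o(1)$ in distinguishing independent pairs $(a,\langle a,s\rangle+e)$ from independent uniform pairs. Here $a\in\mathbb Z_q^N$ is uniform and $e\sim\chi$.

(b) For some $\beta_1\in(0,1)$, there is a polynomial-time, perfectly correct signature scheme for $N$-bit messages in which circuits of size $\exp(N^{\beta_1})$, given the verification key and a signing oracle, sign a new message with probability $o(1)$.

With $q=2$, part (a) is learning parity with noise, for which the best known algorithm takes time $2^{\Theta(N/\log N)}$ (Blum et al., 2003). With discrete Gaussian noise, it is learning with errors (Regev, 2009). Hardness of either problem is enough. Part (b) holds whenever subexponentially secure one-way functions exist (Rompel, 1990), and only Theorem 6 uses it.

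**Condition 4.** For a fixed $0<\gamma<\frac23(1-\frac1{2\beta})$ and $t=(\log d)^\gamma$,
$$e^{-t}\le\eta\le1/2,\qquad 5\le\kappa\le\exp(e^t).$$

Thus $\eta$ may be any inverse power of $\log d$, and $\kappa$ may exceed every power of $d$. All asymptotics are as $d\to\infty$.

## 3 Construction description

**Encryption.** Choose $\beta'\in(1/2,\beta)$ with $3\gamma/2+1/(2\beta')<1$, and set
$$N=\lceil(\log d)^{1/\beta'}\rceil,\qquad m=\lceil\log_2\kappa\rceil,\qquad h=\lceil\log(3m/\eta)\rceil,\qquad r=18(h+1).$$
Then $\exp(N^\beta)$ exceeds every power of $d$, $m=d^{o(1)}$, and $h=O(t)$. A ciphertext of a bit $\omega$ consists of $r$ independent pairs
$$(a_i,c_i)=\big(a_i,\ \langle a_i,s\rangle+e_i+\omega\lfloor q/2\rfloor\big).$$

Lemma 12 gives a public map $\phi$ from ciphertexts to $\{0,1\}^p$, with $p=d^{o(1)}$, and a secret vector $\lambda_s$ with $|\lambda_s|\le p^2$. Except with probability $\eta/(3m)$, a ciphertext is *regular*, and then $\langle\lambda_s,\phi\rangle=\omega$. Regularity depends only on $s$ and the $(a_i,e_i)$.

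**The hidden number.** Let $\tau\in(0,\eta/3]$, with $\tau=\eta/3$ unless stated otherwise. Put
$$\Delta=(\tau/10)^2,\qquad \mathcal B=\{i\Delta/25:0\le i\le24\},\qquad R_b=\{(g,y):0\le(y-b)/g<1\}.$$
Let $f_0$ be the standard normal density. Let $\pi$ be the law with density $f_0(g)/(Z|g|)$ on $\bigcup_{b\in\mathcal B}R_b$, where $Z$ is the normalizing constant.

**The distribution.** A *tag* is an efficiently samplable random vector $\Psi\in\mathbb R^L$, with $mpL<d$, such that
$$\langle o,\Psi\rangle=1,\qquad \mathbb E\Psi\Psi^\top\preceq BI$$
for a fixed unit vector $o$ and a number $1\le B=d^{o(1)}$. Its law may depend on keys that are drawn once. Set $H=\sqrt{\kappa/(5mpB)}$.

> **Algorithm 1.** One draw from $Q=Q_{s,b}$, for $s\in\mathbb Z_q^N$ and $b\in\mathcal B$.
>
> 1. Draw $(g,y)\sim\pi$ and set $V=(y-b)/g$.
> 2. Encrypt each of the first $m$ binary digits of $V-\lfloor V\rfloor$. Let $\Phi\in\{0,1\}^{mp}$ concatenate their images under $\phi$.
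> 3. Independently draw a tag $\Psi$ and $G\sim\mathcal N_d(0,I)$.
> 4. Return $X=H\,(g\,\Phi\otimes\Psi,\,0,\dots,0,\,y)+G$.

The number $b$ enters only through the encrypted digits. On the other hand,
$$X=\mu_b+HgW+G,\qquad \mu_b=Hb\,\mathbf e_d,\qquad W=(\Phi\otimes\Psi,0,\dots,0,V). \tag{2}$$

Call a subspace $E\subseteq\mathbb R^L$ *admissible* if $\Pr(\Psi\notin E)\le\eta/3$. Let $P_E$ be the law of $X$ conditioned on the *clean event*
$$\{0\le V<1\}\cap\{\text{all $m$ ciphertexts are regular}\}\cap\{\Psi\in E\},$$
and let $\Sigma_E$ be its covariance. By Lemma 13, $P_E$ belongs to $\mathcal G_d(\kappa)$ and has mean $\mu_b$, and $Q$ is an $\eta$-contamination of it. The data carry no information about $E$. We use two tags.

**The block tag.** Let $M=\lceil3/\eta\rceil$, and let $L$ be the largest multiple of $M$ with $mpL<d$. Then $L=d^{1-o(1)}$. Take $\Psi$ uniform on $\{\sqrt L\,\mathbf e_j:j\le L\}$, with $o=L^{-1/2}(1,\dots,1)$ and $B=1$.

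**The signed tag.** Draw signature keys for messages of length $N_1=\lceil(\log d)^{2/\beta_1}\rceil$, and call these messages identifiers. Write the verification of an identifier and a signature as a NAND circuit with $k=(\log d)^{O(1)}$ wires. Encode true as $+1$ and false as $-1$, and let wire 1 be constantly true.

The set $\mathcal U$ of accepting computations consists of the $u\in\{\pm1\}^k$ with $u_1=1$ such that
$$u_1u_{\rm out}-u_1^2=0,\qquad 2u_1u_l-u_1^2+u_1u_i+u_1u_j+u_iu_j=0 \tag{3}$$
for every gate with inputs $i,j$ and output $l$. Each $u\in\mathcal U$ contains an identifier and a valid signature of it.

Let $\Xi\subseteq\{\pm1\}^k$ be a multiset of size $O(k^2)$ whose uniform element has unbiased, 4-wise independent coordinates (Alon et al., 1986). A *cell of level $j$* is a sequence
$$C=((\xi_1,c_1),\dots,(\xi_j,c_j)),\qquad \xi_i\in\Xi,\quad c_i\in\{-k,\dots,k\}.$$
Write $u\in C$ if $\langle\xi_i,u\rangle=c_i$ for all $i$. The empty sequence is the *root*.

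Put $\theta=\eta/300$, and let $J=O(t)$ be the least integer with $(29/32)^J\le\theta/100$. Define
$$\Psi(u)=\big(\mathbb 1\{u\in C\}\,uu^\top\big)_{C\text{ of level at most }J}.$$
This vector has length $L=k^{O(J)}=d^{o(1)}$. To draw the tag, sign a uniform identifier and return $\Psi(u)$ for the resulting computation $u$. Take $B=L$, and let $o$ select the $(1,1)$ entry of the root block.

## 4 Theory

We first record that any two of the three requirements can be met. The arguments are standard.

**Proposition 5.** *Consider an $\eta$-corrupted sample of size $n$ from $P\in\mathcal G_d(\kappa)$.*

*(a) There is a $\rho$-zCDP estimator such that, with probability at least $1-\delta$,*
$$|\hat\mu-\mu|_\Sigma\lesssim\eta+\sqrt{\frac{d+\log(1/\delta)}n}+\frac{d\log(2n\kappa)+\log(1/\delta)}{n\sqrt\rho},$$
*provided the right side is below a universal constant. The Tukey median satisfies this without the last term.*

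*(b) If $1/n\le\eta\le1/20$, a polynomial-time estimator has $|\hat\mu-\mu|_\Sigma\lesssim\sqrt{d\eta}$ with probability at least $0.9$.*

*(c) If $\eta=0$ and $n$ exceeds a fixed polynomial in $d$, $\log\kappa$ and $1/\rho$, a polynomial-time $\rho$-zCDP estimator has $|\hat\mu-\mu|_\Sigma\le1/4$ with probability at least $0.9$.*

Our main result concerns all three requirements together.

**Theorem 6.** *Suppose that Conditions 3 and 4 hold, and fix $\varepsilon>0$. Let $\hat\mu$ be tractable and $\rho$-zCDP with $\rho\le\log d$. For all large $d$, there are $P\in\mathcal G_d(\kappa)$ and an $\eta$-contamination $Q$ of $P$ such that, on independent draws from $Q$, with probability at least $0.9$,*
$$|\hat\mu-\mu|_\Sigma>d^{-\varepsilon}\sqrt\kappa .$$

**Theorem 7.** *Suppose that Conditions 3(a) and 4 hold, and fix $\varepsilon>0$. Let $\hat\mu$ be any tractable estimator. For all large $d$, each of the following holds on independent draws from some $\eta$-contamination of some $P\in\mathcal G_d(\kappa)$.*

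*(a) With probability at least $0.9$, $|\hat\mu-\mu|_\Sigma>d^{-\varepsilon}\sqrt{\kappa\wedge d}$.*

*(b) With probability at least $\eta/4$, $|\hat\mu-\mu|_\Sigma>d^{-\varepsilon}\sqrt\kappa$.*

The trivial estimator and Proposition 5(b) show that these error bounds are sharp up to the factor $d^\varepsilon$. For a small constant $\eta$, $\rho=1$, $\kappa\ge d$ and a large polynomial sample, the best error attainable with probability $0.9$ is as follows.

| Requirements | Mahalanobis error |
|---|---|
| Robust and private | $O(\eta)$ |
| Private and tractable (no outliers) | at most $1/4$ |
| Robust and tractable | $d^{1/2-o(1)}$ |
| Robust, private and tractable | $\sqrt\kappa\,d^{-o(1)}$ |

The next result involves neither outliers nor privacy.

**Theorem 8.** *Under the assumptions of Theorem 7, for all large $d$, each of the following holds on independent draws from some $P\in\mathcal G_d(\kappa)$.*

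*(a) If $\kappa\ge n^4d^5$, then $\mathrm{HD}(\hat\mu,P)<e^{-t}$ with probability at least $0.9$.*

*(b) With probability at least $\exp(-ne^{-t})$, $|\hat\mu-\mu|_\Sigma>d^{-\varepsilon}\sqrt\kappa$.*

When $d=o(n)$, the Tukey median has depth $1/2-o(1)$, and its error at the confidence level in (b) is $o(1)$. Part (b) also contrasts with the Euclidean norm, in which sub-Gaussian deviations are attainable in polynomial time (Hopkins, 2020).

**Remark 9** (Weaker privacy). The proof of Theorem 6 uses privacy only through (1). It therefore applies equally to estimators that satisfy approximate differential privacy with parameters $(O(\log d),n^{-2})$.

## 5 Summary of results and future directions

On $\mathcal G_d(\kappa)$, a private estimator can have dimension-free error if it is given the covariance, or if it is given unlimited time. With neither, it can barely use contaminated data. In particular, no tractable private covariance estimate can be plugged into the balloon mean to give error $\sqrt{d\eta}$ on this class.

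The lower bounds are conditional on Condition 3. The hard populations are heavy-tailed and are not elliptical, so our results do not limit what is possible in the elliptical model. We also require $\eta\ge\exp(-(\log d)^\gamma)$, and we do not know what happens for polynomially small $\eta$. Likewise, points of depth $d^{-O(1)}$ can be found efficiently (Clarkson et al., 1996; see also Dutta and Pisula, 2026). The exact threshold between that depth and Theorem 8(a) remains open.

## A Technical Proofs

Unless they are fixed explicitly, $s$ and $b$ are uniform, and independent of each other and of the keys of the tag. Say that $z\in\mathbb R^d$ *reveals* $b$ if $|z_d-Hb|<H\Delta/50$.

Let $\lambda=(2^{-1}\lambda_s,\dots,2^{-m}\lambda_s)\in\mathbb R^{mp}$, so that $|\lambda|\le p^2$. Split the first $mpL$ coordinates of $z$ into blocks $z^{(1)},\dots,z^{(mp)}\in\mathbb R^L$, and put
$$x(z)=\sum_{i=1}^{mp}\lambda_iz^{(i)}\in\mathbb R^L .$$
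For the signed tag, say that $x\in\mathbb R^L$ *exposes* $u\in\mathcal U$ if the first row of one of its $k\times k$ blocks has sign pattern $u$ or $-u$.

**Overview of proof strategy.** A tractable estimator rarely reveals $b$ (Lemma 14). If it is accurate for $P_E$ without revealing $b$, then $x(\hat\mu)$ is large and lies close to $E$ (Lemma 15). We choose $E$ at random, independently of the data. For the signed tag, a large vector that is often close to $E$ must expose a signature (Lemma 10), which a tractable private estimator cannot do (Lemma 11). For the block tag, such a vector must be nearly sparse, which makes the estimate inaccurate.

When $\tau=\eta/3$, the definitions give
$$H\Delta=\sqrt\kappa\,d^{-o(1)}. \tag{4}$$

**Proof of Theorem 6.** Use the signed tag, and define a random subspace as follows. Draw $\xi_1,\dots,\xi_J$ independently and uniformly from $\Xi$. Mark each level-$J$ cell having these directions independently with probability $\theta$. Set
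$$E=\operatorname{span}\{\Psi(u):u\in\mathcal U\text{ lies in no marked cell}\}. \tag{5}$$
Each $u$ lies in exactly one cell with the chosen directions, so $\Pr(\Psi\notin E)$ has expectation at most $\theta$. By Markov's inequality, $E$ is admissible with probability at least $0.99$.

Run $\hat\mu$ on independent draws from $Q_{s,b}$. Write $x=x(\hat\mu)$ and $\alpha=d^{-\varepsilon}\sqrt\kappa$. Suppose that $E$ is admissible, that $|\hat\mu-\mu_b|_{\Sigma_E}\le\alpha$, and that $\hat\mu$ does not reveal $b$. Lemma 15 and (4) then give
$$\frac{\operatorname{dist}(x,E)}{|\langle o,x\rangle|}\le\frac{100p^2\alpha}{H\Delta}=d^{-\varepsilon+o(1)}<(400k^3)^{-J-1}, \tag{6}$$
where the last step uses $k^{O(J)}=d^{o(1)}$.

The directions and marks are independent of $x$ and the keys. By Lemma 10, the probability that (6) holds while $x$ exposes nothing is at most $0.01$. By Lemma 11, $x$ exposes something with probability $o(1)$. By Lemma 14, $\hat\mu$ reveals $b$ with probability at most $0.04+o(1)$. Hence
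$$\Pr\big(|\hat\mu-\mu_b|_{\Sigma_E}\le\alpha\ \big|\ E\text{ admissible}\big)\le\frac{0.05+o(1)}{0.99}<0.1 .$$
The same bound holds for some fixed $s$, $b$, keys and admissible $E$. By Lemma 13, $P=P_E$ and $Q=Q_{s,b}$ prove the theorem. ∎

**Proof of Theorem 7.** Use the block tag. For $T\subseteq\{1,\dots,L\}$ of size $L/M$, the subspace $E_T=\{x:x_j=0\text{ for all }j\in T\}$ is admissible. Write $\Sigma_T=\Sigma_{E_T}$ and $x=x(\hat\mu)$.

(a) Let $\alpha=d^{-\varepsilon}\sqrt{\kappa\wedge d}$, and draw $T$ uniformly and independently of everything else. Given $x$, the sum $\sum_{j\in T}|x_j|$ has mean $\sum_j|x_j|/M$. Its variance is at most $|x|^2/M$, because the events $\{j\in T\}$ are negatively correlated. So with probability at least $24/25$,
$$\frac1M\sum_j|x_j|\le\sum_{j\in T}|x_j|+\frac{5|x|}{\sqrt M}\le\sqrt{\frac LM}\operatorname{dist}(x,E_T)+\frac{5|x|}{\sqrt M}.$$

Suppose in addition that $|\hat\mu-\mu_b|_{\Sigma_T}\le\alpha$ and that $\hat\mu$ does not reveal $b$. Lemma 15 gives
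$$\frac{H\Delta}{100}\le\frac1{\sqrt L}\sum_j|x_j|\le\sqrt M\,p^2\alpha\Big(1+5\sqrt{\kappa/L}\Big)\le\sqrt\kappa\,d^{-\varepsilon+o(1)},$$
which contradicts (4). By Lemma 14, the error is therefore at most $\alpha$ with probability at most $2/25+o(1)$. Fixing $s$, $b$ and $T$ proves the claim.

(b) Partition $\{1,\dots,L\}$ into equal sets $T_1,\dots,T_M$. We have the implication
$$200\sqrt Mp^2\alpha\le H\Delta\ \text{ and }\ \max_i|z-\mu_b|_{\Sigma_{T_i}}\le\alpha\quad\Longrightarrow\quad z\text{ reveals }b. \tag{7}$$
Indeed, otherwise Lemma 15 gives
$$(H\Delta/100)^2\le|x(z)|^2=\sum_i\operatorname{dist}(x(z),E_{T_i})^2\le Mp^4\alpha^2,$$
contradicting the first hypothesis.

Take $\alpha=d^{-\varepsilon}\sqrt\kappa$. By (4), (7) and Lemma 14, with probability at least $0.9$ the error exceeds $\alpha$ for some $T_i$. For some fixed $s$, $b$ and $i$, it does so with probability at least $0.9/M\ge\eta/4$. ∎

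### A.1 Isolating a signature

**Lemma 10.** *Let $\zeta=1/(400k^3)$, and let $E$ be the random subspace (5). If a fixed $x\in\mathbb R^L$ exposes no element of $\mathcal U$, then with probability at least $0.99$,*
$$\operatorname{dist}(x,E)\ge\zeta^{J+1}|\langle o,x\rangle| .$$

*Proof.* By scaling, assume $|\langle o,x\rangle|=1$. Let $\bar x$ be the orthogonal projection of $x$ onto $\operatorname{span}\{\Psi(u):u\in\mathcal U\}$. This space contains $E$, so $\operatorname{dist}(x,E)$ is at least both $|x-\bar x|$ and $\operatorname{dist}(\bar x,E)$. We may therefore assume $|x-\bar x|<\zeta^{J+1}$.

For some real weights $\nu(u)$, possibly negative, the blocks of $\bar x$ are
$$A(C)=\sum_{u\in\mathcal U,\ u\in C}\nu(u)\,uu^\top .$$
Call a cell of level $j$ *heavy* if $\|A(C)\|_F\ge\zeta^j/2$. The root is heavy. Put $\delta_0=1/(50k)$.

*Step 1: no heavy block $A$ is within $\delta_0\|A\|_F$ of a matrix of rank at most one.* Suppose one is. Rescale it so that $\|A\|_F=1$. Since $A$ is symmetric, after a possible change of sign there is $w$ with $\|A-ww^\top\|_F\le\delta_0$.

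All diagonal entries of $A$ have a common value $a$. Thus $|w_i^2-a|\le\delta_0$ for each $i$, while $|w|^2\ge1-\delta_0$. It follows that
$$a\ge(1-\delta_0)/k-\delta_0\ge0.96/k .$$
Let $u=\operatorname{sign}(w)$, choosing the sign of $w$ so that $u_1=1$. Since $|w_iw_j|\in[a-\delta_0,a+\delta_0]$,
$$|A_{ij}-a\,u_iu_j|\le2\delta_0\qquad\text{for all }i,j .$$

Each equation in (3) is a linear functional of $uu^\top$, whose integer coefficients have absolute sum at most 6. That functional vanishes on $A$. Its value at $uu^\top$ is therefore an integer of modulus at most $12\delta_0/a<1$, and so is zero. Hence $u\in\mathcal U$.

The first row of $A$ has sign pattern $u$ and entries of modulus at least $1/(2k)$. Before rescaling, these entries had modulus at least $\zeta^J/(4k)>|x-\bar x|$. So $x$ exposes $u$, a contradiction.

*Step 2: heavy cells split.* Let $C$ be heavy, of level less than $J$, with block $A$. For $\xi\in\Xi$, let $A_c$ be the block of the child obtained by appending $(\xi,c)$. Since $u_1=1$,
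$$A=\sum_{c=-k}^kA_c,\qquad A_c\,\xi=c\,A_c\mathbf e_1 .$$
The largest block $A_{c^*}$ has norm at least $\|A\|_F/(2k+1)$, so that child is heavy.

Suppose that no other child is heavy. Then $\|A_c\|_F<\zeta\|A\|_F$ for $c\ne c^*$, and
$$|A\xi-c^*A\mathbf e_1|=\Big|\sum_{c\ne c^*}(c-c^*)A_c\mathbf e_1\Big|\le4k^2\zeta\|A\|_F=\frac{\delta_0}2\|A\|_F .$$
Let $\Pi$ project onto the orthogonal complement of $A\mathbf e_1$. The matrix $A-\Pi A$ has rank at most one, so $\|\Pi A\|_F>\delta_0\|A\|_F$ by Step 1. The last display then implies $|\Pi A\xi|<\|\Pi A\|_F/2$.

For uniform $\xi$, 4-wise independence gives
$$\mathbb E|\Pi A\xi|^2=\|\Pi A\|_F^2,\qquad \mathbb E|\Pi A\xi|^4\le3\|\Pi A\|_F^4 .$$
By the Paley–Zygmund inequality, $|\Pi A\xi|\ge\|\Pi A\|_F/2$ with probability at least $3/16$. With at least this probability, $C$ has two or more heavy children.

*Step 3: a heavy cell is marked.* Let $K_j\ge1$ count the heavy cells with directions $\xi_1,\dots,\xi_j$. Let $F_j\in[0,1]$ be the fraction of them that have two or more heavy children under $\xi_{j+1}$. Then $K_{j+1}\ge(1+F_j)K_j$, and $\mathbb E[F_j\mid\xi_1,\dots,\xi_j]\ge3/16$.

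Using $1/(1+F_j)\le1-F_j/2$ repeatedly gives $\mathbb E[1/K_J]\le(29/32)^J$. The probability that no heavy cell is marked is thus
$$\mathbb E(1-\theta)^{K_J}\le\mathbb E\frac1{\theta K_J}\le0.01 .$$
Every vector in $E$ vanishes on the marked blocks. If a heavy cell is marked, then $\operatorname{dist}(\bar x,E)\ge\zeta^J/2\ge\zeta^{J+1}$. ∎

### A.2 Private estimators expose no signature

**Lemma 11.** *For the signed tag and an estimator as in Theorem 6, the vector $x(\hat\mu)$ exposes an element of $\mathcal U$ with probability $o(1)$.*

*Proof.* Fix $s$ and $b$; the bounds below are uniform in them. Let $I_1,\dots,I_n$ be the identifiers used in the sample. Let $\mathcal I$ be the set of identifiers in the exposed vectors. It has at most one element per block, so $|\mathcal I|\le d$.

Consider a circuit that knows $s$, $b$, $\lambda_s$ and the verification key, and has a signing oracle. It can generate the sample (see Lemma 14 for precision), run $\hat\mu$, and list the exposed vectors. Its size is $d^{O(1)}\le\exp(N_1^{\beta_1})$. By Condition 3(b), $\mathcal I\subseteq\{I_1,\dots,I_n\}$ with probability $1-o(1)$.

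Now fix the keys and an index $i$. If observation $i$ is replaced by a fresh draw, the resulting set $\mathcal I$ is independent of $I_i$, and contains it with probability at most $d\,2^{-N_1}$. Apply (1) with $\delta=n^{-2}$, conditionally on both datasets and on $I_i$, and then average. Since $\rho\le\log d$, this gives
$$\Pr(I_i\in\mathcal I)\le d^{O(1)}2^{-N_1}+n^{-2}.$$
As $N_1\ge(\log d)^2$ and $n\ge d$, the sum over $i$ is $o(1)$. So $\mathcal I$ is empty with probability $1-o(1)$. ∎

### A.3 Decryption by a linear function

**Lemma 12.** *There is a map $\phi$ from ciphertexts to $\{0,1\}^p$, with $p=d^{o(1)}$, that is computable in time $p^{O(1)}$ and has the following property. For each $s$ there is $\lambda_s\in\mathbb R^p$ with $|\lambda_s|\le p^2$, and an event determined by $(a_i,e_i)_{i\le r}$, of probability at least $1-\eta/(3m)$, on which $\langle\lambda_s,\phi\rangle=\omega$ for both plaintexts $\omega$.*

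*Proof.* Decrypt by taking the majority over $i$ of $\mathbb 1\{|c_i-\langle a_i,s\rangle|_q\ge q/8\}$. Since $\lfloor q/2\rfloor\ge q/3$, vote $i$ equals $\omega$ whenever $|e_i|_q<q/8$. By Hoeffding's inequality, more than half of the $e_i$ satisfy this, except with probability $e^{-r/18}=e^{-h-1}$.

For $i\le r$ and $0\le j<\lceil\log_2q\rceil$, let
$$Y_{ij}=\sum_{l=1}^N\big(\text{binary digit $j$ of }(a_{il}s_l\bmod q)\big).$$
Then $\langle a_i,s\rangle\equiv\sum_j2^jY_{ij}\pmod q$. So for fixed $\mathbf c=(c_1,\dots,c_r)$, decryption is a function of these $\ell=r\lceil\log_2q\rceil$ counts.

Each count is a sum of $N$ independent bits. Put $w=\lceil\sqrt{N(h+\log4\ell)}\rceil$. Except with probability $2\ell e^{-2w^2/N}\le e^{-h}/2$, every count lies within $w$ of its mean. Call the ciphertext regular if this holds and more than half of the $e_i$ satisfy $|e_i|_q<q/8$. Regularity fails with probability at most $e^{-h}\le\eta/(3m)$.

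On regular ciphertexts the counts lie in a product of $\ell$ sets, each consisting of at most $2w+1$ integers in $[0,N]$. For each $\mathbf c$, interpolate the decryption function on this grid by the product Lagrange formula. Put $D=2w\ell$. The result is a sum of at most $(2w+1)^\ell\le2^D$ products. Each product has at most $D$ factors of the form $(Y_{ij}-v)/(v'-v)$, with distinct integers $v,v'\in[0,N]$.

Let $\mathbf a\in\{0,1\}^{1+rNq}$ list the constant 1 and all indicators $\mathbb 1\{a_{il}=v\}$. Each factor is a linear form in $\mathbf a$, with coefficients of modulus at most $N$. Pad each product to $D$ factors using the constant 1. The interpolant is then a linear function $\langle\lambda_s,\phi\rangle$ of
$$\phi=\mathbf e_{\mathbf c}\otimes\mathbf a^{\otimes D}\in\{0,1\}^p,\qquad p=q^r(1+rNq)^D .$$
The entries of $\lambda_s$ have modulus at most $(2N)^D\le p$, so $|\lambda_s|\le p^2$. Finally,
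$$\log p=O\big(h^{3/2}\sqrt N\log^3N\big)\le(\log d)^{3\gamma/2+1/(2\beta')+o(1)}=o(\log d).\qquad∎$$

### A.4 The clean populations

**Lemma 13.** *Under $Q$, $\Pr(0\le V<1)\ge1-\tau$. For admissible $E$, the law $P_E$ belongs to $\mathcal G_d(\kappa)$, has mean $\mu_b$, and satisfies $Q\ge(1-\eta)P_E$.*

*Proof.* For fixed $g$, the section of $\bigcup_bR_b$ is a union of 25 intervals of length $|g|$, whose offsets differ by at most $\Delta$. Its length is at least $|g|$ and at most
$$|g|\big(1+\min(25,\Delta/|g|)\big)\le|g|\big(1+5\sqrt{\Delta/|g|}\big). \tag{8}$$
Since $\int|g|^{-1/2}f_0(g)\,dg<2$, we get $1\le Z\le1+\tau$.

The pair $(g,V)$ has density $f_0(g)/Z$ on its support, which contains $\{g\ne0,\ 0\le V<1\}$. Hence $\Pr(0\le V<1)=1/Z\ge1-\tau$. Given this event, $g$ is standard normal and independent of $V$.

The three events that define $P_E$ are independent, and each fails with probability at most $\eta/3$. This gives $Q\ge(1-\eta)P_E$.

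Under $P_E$, the variable $g$ is standard normal and independent of $W$. By (2), $X$ given $W$ is Gaussian with mean $\mu_b$ and covariance $S=I+H^2WW^\top$. Also $\Psi$ is independent of $\Phi$, and its second moment is at most $2BI$. Therefore
$$\mathbb EWW^\top\preceq2\operatorname{diag}\big(\mathbb E\Phi\Phi^\top\otimes\mathbb E\Psi\Psi^\top,\ 0,\ \mathbb EV^2\big)\preceq4mpB\,I. \tag{9}$$
So $\Sigma_E\preceq(1+4\kappa/5)I\preceq\kappa I$. Finally, $|\mu_b|\le H\le\sqrt\kappa$. ∎

### A.5 The hidden number

**Lemma 14.** *For either tag, a tractable estimator run on independent draws from $Q_{s,b}$ reveals $b$ with probability at most $1/25+o(1)$.*

*Proof.* We build a distinguisher for Condition 3(a). It draws $b$ and the keys of the tag, and runs Algorithm 1 $n$ times. To encrypt $\omega$, it takes $r$ fresh input pairs and adds $\omega\lfloor q/2\rfloor$ to their last entries. It accepts if $\hat\mu$ reveals $b$.

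If the input pairs have secret $s$, the data are independent draws from $Q_{s,b}$. If the pairs are uniform, the ciphertexts are independent of the plaintexts, so the data are independent of $b$. No vector reveals two values of $b$, so the acceptance probability is then at most $1/25$.

To sample $\pi$, draw a uniform $b'\in\mathcal B$, a standard normal $g$ and a uniform $U\in[0,1)$. Set $y=b'+gU$. Keep $(g,y)$ if $b'$ is the least element of $\mathcal B$ with $(g,y)\in R_{b'}$. A kept pair has law $\pi$, and each attempt succeeds with probability $Z/25\ge1/25$. We stop after $d$ attempts.

All continuous variables are generated to a sufficiently large polynomial number of digits. The discrete decisions are whether to keep a pair, the $m$ digits of $V$, and the digits of $X$ that $\hat\mu$ reads. They agree with exact arithmetic unless $|g|$ is exponentially small, or $U$ or a coordinate of $G$ is exponentially close to a threshold. Over the whole sample, these failures and an exhausted rejection loop have probability $o(1)$.

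The distinguisher has size $d^{O(1)}\le\exp(N^\beta)$, so its advantage is $o(1)$. ∎

**Lemma 15.** *Let $E$ be admissible and $200p^2\alpha\le H\Delta$. If $|z-\mu_b|_{\Sigma_E}\le\alpha$ and $z$ does not reveal $b$, then $x=x(z)$ satisfies*
$$|\langle o,x\rangle|\ge H\Delta/100,\qquad \operatorname{dist}(x,E)\le p^2\alpha,\qquad |x|\le p^2\alpha\sqrt\kappa .$$

*Proof.* For every $v\in\mathbb R^d$,
$$\langle v,z-\mu_b\rangle^2\le\alpha^2\,v^\top\Sigma_Ev=\alpha^2\big(|v|^2+H^2\,\mathbb E_{P_E}\langle v,W\rangle^2\big).$$

First take $v=(\lambda\otimes w,0,\dots,0)$ for a unit vector $w\in\mathbb R^L$. Then $\langle v,z-\mu_b\rangle=\langle w,x\rangle$ and $v^\top\Sigma_Ev\le\kappa p^4$, which proves the third claim. If $w\perp E$, then $\langle v,W\rangle=0$ under $P_E$, which proves the second.

Next take $v=(-\lambda\otimes o,0,\dots,0,1)$. On the clean event, $\langle\lambda,\Phi\rangle$ is $V$ truncated to $m$ digits. Thus
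$$\langle v,W\rangle=V-\langle\lambda,\Phi\rangle\in[0,2^{-m}].$$
Since $H2^{-m}\le1$, we have $v^\top\Sigma_Ev\le p^4+2\le4p^4$. Therefore
$$|z_d-Hb-\langle o,x\rangle|\le2p^2\alpha\le H\Delta/100 .$$
The first claim follows because $|z_d-Hb|\ge H\Delta/50$. ∎

### A.6 Proof of Theorem 8

We first relate depth to distance. For $P\in\mathcal G_d(\kappa)$ and $\alpha=|z-\mu|_\Sigma>0$,
$$\mathrm{HD}(z,P)\le\min\Big\{\frac1{\alpha^2},\ \frac12-\frac{\alpha\wedge1}{10}\Big\}. \tag{10}$$
To see this, take $v=\Sigma^{-1}(z-\mu)/\alpha$. The depth is at most $\Pr(\langle v,X-\mu\rangle\ge\alpha)$, and $v^\top\Sigma v=1$. Chebyshev's inequality gives the first bound.

For the second, $v^\top Sv\le2$ with probability at least $1/2$. On that event, the conditional density of $\langle v,X-\mu\rangle$ gives mass at least $(\alpha\wedge1)f_0(1/\sqrt2)/\sqrt2>(\alpha\wedge1)/5$ to $[0,\alpha)$. Symmetry completes the proof of (10).

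*Part (a).* Use the block tag with $\eta=e^{-t}$ and $\tau=1/(nd)$. Since $\kappa\ge n^4d^5$, we have $H\Delta\ge d^{1/2-o(1)}$.

Let $P$ be $Q_{s,b}$ conditioned only on $0\le V<1$. The proof of Lemma 13 shows that $P\in\mathcal G_d(\kappa)$. The laws $P^n$ and $Q^n$ are within $n\tau=1/d$ in total variation. By Lemma 14, $\hat\mu$ reveals $b$ on data from $P$ with probability at most $1/25+o(1)$.

For each set $T_i$ in (7), $P\ge(1-2\eta/3)P_{E_{T_i}}$. A point of depth at least $\eta$ under $P$ therefore has depth at least $\eta/3$ under every $P_{E_{T_i}}$. By (10), it satisfies the hypotheses of (7) with $\alpha=\sqrt{3/\eta}=d^{o(1)}$, and so reveals $b$. Fixing $s$ and $b$ proves the claim.

*Part (b).* Apply the proof of Theorem 7(b) with $\varepsilon/2$ and $\eta=e^{-9t}$. This is allowed after slightly increasing the exponent in Condition 4. We obtain $s$, $b$ and $E$ such that the event
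$$F=\{|\hat\mu-\mu_b|_{\Sigma_E}>d^{-\varepsilon/2}\sqrt\kappa\}$$
has $Q^n(F)\ge\eta/4$.

Define $P^*$ by (2), with $g$ standard normal, $V$ independent with density $\frac32(1+|V|)^{-4}$, and steps 2 and 3 of Algorithm 1 unchanged. Since $\mathbb EV^2=1$, (9) shows that $P^*\in\mathcal G_d(\kappa)$.

Put $w=1/(\kappa d)$ and $P=(1-w)P_E+wP^*$. Both components have mean $\mu_b$, so $P\in\mathcal G_d(\kappa)$. Its covariance satisfies $\Sigma\preceq\Sigma_E+I\preceq2\Sigma_E$. On $F$ we therefore have $|\hat\mu-\mu_b|_\Sigma>d^{-\varepsilon}\sqrt\kappa$ for large $d$.

Regard $P$ and $Q$ as joint laws of $g$, $V$, the encryption randomness, $\Psi$ and $G$. Let $Y$ be the positive part of $\log(dQ/dP)$. On the clean event, $Y\le-\log(1-w)\le2w$. Off it, comparison with $P^*$ and the bound $|V|\le1+1/|g|$ give
$$Y\le\log(1/w)+4\log(2+1/|g|).$$
By (8), the last term has bounded fourth moment under $Q$. Also $\log(1/w)\le2e^t$, and the clean event fails with probability at most $\eta$. Hölder's inequality gives
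$$\sigma:=(\mathbb E_QY^2)^{1/2}\lesssim w+\eta^{1/4}e^t=O(e^{-5t/4}).$$

By Chebyshev's inequality, a sum of $n$ independent copies of $Y$ exceeds $2n\sigma$ with probability at most $1/n$. Hence, as $n\ge d$,
$$P^n(F)\ge e^{-2n\sigma}(\eta/4-1/n)\ge\exp(-ne^{-t})$$
for large $d$. ∎

### A.7 Proof of Proposition 5

(a) Let $D_n$ be depth under the observed empirical distribution. By the Vapnik–Chervonenkis inequality for halfspaces, with probability at least $1-\delta/2$,
$$\sup_z|D_n(z)-\mathrm{HD}(z,P)|\le\epsilon_n:=\eta+C\sqrt{(d+\log(2/\delta))/n}.$$
Since $\mathrm{HD}(\mu,P)=1/2$, a Tukey median has population depth at least $1/2-2\epsilon_n$, and (10) applies.

For privacy, use the exponential mechanism of McSherry and Talwar (2007). With $\epsilon_0=\sqrt{2\rho}$, sample from the density proportional to $\exp(\epsilon_0nD_n(z)/2)$ on $\{|z|\le2\sqrt\kappa\}$. This is $\epsilon_0$-differentially private, since $nD_n$ has sensitivity one.

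Because $S\succeq I$, every point within Euclidean distance $1/n$ of $\mu$ has population depth at least $1/2-1/n$. Comparing volumes shows that, except with further probability $\delta/2$,
$$\mathrm{HD}(\hat\mu,P)\ge\frac12-\frac1n-2\epsilon_n-\frac{2\big(d\log(2n\sqrt\kappa)+\log(2/\delta)\big)}{\epsilon_0n}.$$
Now apply (10).

(b) Average the observations at $n_0=\lfloor1/(20\eta)\rfloor$ distinct random indices. With probability at least $0.95$, none is corrupted. The average of the original observations at those indices has expected squared Mahalanobis error $d/n_0\le40d\eta$. Markov's inequality finishes the proof.

(c) We use a form of the recursive preconditioning of Kamath et al. (2019). Put $\bar X=(X,1)$ and $\bar\Sigma=\mathbb E\bar X\bar X^\top$. Condition 1 gives $I/(3\kappa)\preceq\bar\Sigma\preceq3\kappa I$. Let $T=\lceil\log_2(9\kappa^2)\rceil$, $K=100(d+1)(T+1)$ and $A_0=3\kappa I$. Given $A_0,\dots,A_j$, define
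$$F_j=\{|\bar X|_{A_i}^2\le K\text{ for all }i\le j\},\qquad C_j=\mathbb E[\bar X\bar X^\top\mathbb 1_{F_j}].$$

After whitening by $A_j$, the matrix $\bar X\bar X^\top\mathbb 1_{F_j}$ has Frobenius norm at most $K$. A noisy average over a fresh batch of polynomial size therefore gives a symmetric $\rho$-zCDP estimate $\tilde C_j$ with
$$-A_j/8\preceq\tilde C_j-C_j\preceq A_j/8,$$
except with probability $1/(20T)$. Set $A_{j+1}=\tilde C_j+A_j/4$, and output zero if this is not positive definite.

When all these estimates succeed,
$$C_j+A_j/8\preceq A_{j+1}\preceq\bar\Sigma+A_j/2 .$$
The upper bound gives $A_T\preceq3\bar\Sigma$. The lower bound and Markov's inequality give $\Pr(F_j\setminus F_{j+1})\le(d+1)/K$, and the same bound holds for $\Pr(F_0^c)$. Hence $\Pr(F_T^c)\le0.01$. By Cauchy–Schwarz, $|\mathbb E\bar X\mathbb 1_{F_T^c}|_{\bar\Sigma}\le0.1$.

Use a last batch to estimate $\mathbb E\bar X\mathbb 1_{F_T}$ privately, to accuracy $0.05$ in $|\cdot|_{A_T}$ with probability $0.95$. Call the result $(\tilde m,\tilde w)$. Then
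$$|\tilde m-\tilde w\mu|_\Sigma^2+(\tilde w-1)^2=|(\tilde m,\tilde w)-(\mu,1)|_{\bar\Sigma}^2\le0.2^2 .$$
So $\hat\mu=\tilde m/\tilde w$ has error at most $1/4$. Each observation enters one Gaussian mechanism, so the procedure is $\rho$-zCDP. ∎
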